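\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\SM}{SM}
\DeclareMathOperator{\Var}{Var}

\title{Towards Optimal Token Clipping:\\
Tight Black-Box Bounds beyond Advantage Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for large language models stabilizes its updates by
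discarding tokens. Since per-token gradients are costly, Advantage Clipped Policy
Optimization (ACPO) selects tokens by the product of importance ratio and
advantage. Under an assumption on the scores, this minimizes the per-token second
moment among rules that use these two scalars and keep equally many tokens. We
determine how much extra forward and backward passes can add when the network is a
black box. First, for any law of token gradient norms bounded away from zero and
infinity, we construct instances approaching that law as the response length $T$
grows. On them, a fixed number $k$ of Gaussian probes is asymptotically optimal
among all adaptive rules with $k$ forward and $o(T)$ backward passes. Second, we
compare with a mask that knows every gradient, allowing the rule to discard
$1+\zeta$ times as many tokens. The worst-case ratio of second moments is infinite
for $k\le1$. For $k\ge2$ it is at most $1+c_k\zeta^{-2/k}$, where $c_2=1/e$ and
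every $c_k$ is explicit and sharp as $\zeta\to0$. Third, for monotone clipping
rules we find, up to constants, the minimax error of estimating the clipped
gradient from $K\ge17$ passes, when $T$ and the dimension exceed a constant
multiple of $K$. It has order $1/K$ for rescaling and $1/\sqrt K$ for masking.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly post-trained by reinforcement learning
(RL), and each rollout is reused for several updates. The resulting gradient is a
sum of token contributions, a few of which can be very large. PPO and GRPO respond
by discarding tokens according to their importance ratio
\citep{schulman2017,shao2024}.

A token's contribution is the product of its ratio, its advantage and its score
vector. \citet{huang2026} observe that one would like to control this whole
product, but that computing it for every token is too expensive. They ask whether
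controlling the scalar part suffices, and propose ACPO, which thresholds the
product of ratio and advantage. Their Proposition~1 and Remark~1 show that ACPO has
the smallest second moment among scalar rules with the same retention. The result
assumes that the mean squared score does not depend on the two scalars.

This leaves open how far scalar rules are from the ideal rule, and what it costs to
close the gap. Automatic differentiation offers intermediate options. A forward
pass gives one directional derivative for every token, and a backward pass gives
one weighted sum of token gradients. \citet{bu2021} used forward passes in Gaussian
directions to estimate gradient norms for private training. One might hope to do
better by choosing directions adaptively, or by locating large tokens with backward
passes. We bound what all such strategies can achieve.

\subsection{Our Contribution}

\textbf{An exact lower bound.} Gaussian probes achieve a trade-off between
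retention and second moment that depends only on the law of a single token. For
norms bounded away from zero and infinity, Theorem~\ref{thm:frontier} shows that in
the worst case, and in the limit of long responses, this trade-off cannot be
improved even by a constant factor. The competing rule may be adaptive and may use
$o(T)$ backward passes, whereas $T$ backward passes reveal every gradient.

\noindent\textbf{The distance to ideal clipping.} Rules with at most one forward
pass, including ACPO, can have an arbitrarily larger second moment than the ideal
mask. This happens on-policy, with exact advantages, and under the assumption of
\citet{huang2026}. With two probes and twice the discard rate, the second moment is
at most $1+1/e$ times the ideal one on every instance. Theorem~\ref{thm:ratio}
gives the sharp exponent and leading constant for every $k\ge2$ as the extra
discard rate tends to zero.

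\noindent\textbf{The cost of the clipped gradient.} Theorem~\ref{thm:estimate}
determines, up to absolute constants, how accurately $K$ passes can estimate the
per-token clipped gradient, for monotone clipping rules and $T,d\gtrsim K$. For
norm rescaling it improves the $1/\sqrt K$ error of Gaussian probes alone to the
optimal order $1/K$. For masking, order $1/\sqrt K$ is unavoidable.

\section{Preliminaries}

\subsection{Token Clipping for LLMs}

Consider a response with tokens $a_1,\dots,a_T$, prefixes $s_1,\dots,s_T$, and a
policy $\pi_\theta$ with $\theta\in\R^d$. Token $t$ has importance ratio
$r_t=\pi_\theta(a_t\mid s_t)/\pi_{\theta_{\rm old}}(a_t\mid s_t)$ and advantage
estimate $\widehat A_t$. Its \emph{label} is $z_t=(r_t,\widehat A_t)$, and its
gradient contribution is
\[
 g_t=r_t\widehat A_t\,\nabla_\theta\log\pi_\theta(a_t\mid s_t).
\]
Let $G\in\R^{T\times d}$ have rows $g_t^\top$. An \emph{instance} is a joint law of
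the labels and $G$ with $\E\norm G_F^2<\infty$. Tokens may be dependent. The
\emph{token law} is the law of $(z_t,\norm{g_t}^2)$ for a uniformly random $t$.

A \emph{mask} is a random vector $m\in\{0,1\}^T$, jointly distributed with the
labels and $G$. Its retention and second moment are
\[
 \Ret(m)=\frac1T\sum_t\E[m_t],\qquad
 \SM(m)=\frac1T\sum_t\E\big[m_t\norm{g_t}^2\big].
\]
Its discard rate is $1-\Ret(m)$.

\paragraph{Advantage Clipped Policy Optimization (ACPO).}
The ACPO mask is $m_t=\1\{|r_t\widehat A_t|\le\alpha\}$. \citet{huang2026} assume
that, for a random token,
\begin{equation}\label{eq:assumption}
 \E\big[\norm{\nabla_\theta\log\pi_\theta(a\mid s)}^2\,\big|\,r,\widehat A\big]
 \quad\text{is constant.}
\end{equation}
They show that ACPO then minimizes $\SM$ among masks $m_t=\phi(z_t)$ with the same
retention. We do not assume \eqref{eq:assumption}.

\subsection{Forward and Backward Passes}\label{sec:model}

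A \emph{forward pass} returns the Jacobian--vector product $Gv$ for a chosen
$v\in\R^d$. A \emph{backward pass} returns $G^\top u$ for a chosen $u\in\R^T$. A
\emph{$(k,b)$-rule} sees all labels, makes at most $k$ forward and $b$ backward
passes, and outputs a mask. It may be randomized, interleave its passes adaptively,
and know the instance (the law, not the realization). The pass that finally
computes $G^\top m$ is not counted. Thus PPO and ACPO are $(0,0)$-rules. This is a
black-box model: a rule cannot inspect the internal activations of the network.

\paragraph{Realization by a policy.}
Let the prompt determine features $x_1,\dots,x_T\in\R^d$. Take tokens
$a_t\in\{\pm1\}$, reward $\sum_ta_t$, and
$\pi_\theta(a_t\mid s_t)\propto\exp(a_t\ip\theta{x_t})$. At
$\theta=\theta_{\rm old}=0$ the ratio is $1$, the exact advantage is $a_t$, and the
score is $a_tx_t$. Hence $g_t=x_t$. Every law of $G$ therefore arises on-policy,
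with labels $(1,\pm1)$ independent of $G$, and \eqref{eq:assumption} holds. The
hard instances of Theorems~\ref{thm:ratio} and~\ref{thm:estimate} have this form.

For this policy, the log-probabilities at any other parameter $\theta'$ are
determined by the labels and $G\theta'$. So reading the importance ratios at a new
parameter reveals no more than one forward pass.

\section{Clipping with Gaussian Probes}

Algorithm~\ref{alg:probe} feeds the norm statistic of \citet{bu2021} to a test
$\phi$ with values in $[0,1]$. It is a $(k,0)$-rule.

\begin{algorithm}[ht]
\caption{Masking with $k$ Gaussian probes}\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{Input:} number of probes $k$ and test $\phi$.
\State Draw independent $v_1,\dots,v_k\sim N(0,I_d)$ and compute $Gv_1,\dots,Gv_k$.
\State Set $S_t=\sum_{j=1}^k\ip{g_t}{v_j}^2$, and keep token $t$ with probability
$\phi(z_t,S_t)$.
\end{algorithmic}
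\end{algorithm}

Its performance is described by a scalar problem. Given a token law $\mu$, let
$(Z,Y)\sim\mu$, let $X\sim\chi_k^2$ be independent of this pair ($X=0$ if $k=0$),
and put $S=YX$. For $\beta\in(0,1)$ define
\begin{align*}
 \psi(z,x)&=\E[Y\mid Z=z,\ S=x],\\
 \Phi_k(\mu,\beta)&=\inf\big\{\E[Y\phi(Z,S)]:\ 0\le\phi\le1,\
 \E\,\phi(Z,S)\ge\beta\big\}.
\end{align*}

\begin{proposition}\label{prop:probe}
Let an instance have token law $\mu$, and let $\beta\in(0,1)$. With a test that
thresholds $\psi$ and randomizes ties, Algorithm~\ref{alg:probe} has retention
$\beta$ and second moment $\Phi_k(\mu,\beta)$. This is at most the second moment of
any mask $m_t=\phi(z_t)$ with retention $\beta$.
\end{proposition}

\begin{remark}
For $k=0$, assumption \eqref{eq:assumption} makes $\psi$ proportional to
$(r\widehat A)^2$, and we recover the result of \citet{huang2026}. The proof in
Appendix~\ref{app:probe} is the same Neyman--Pearson argument as theirs. Our main
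result is the converse below.
\end{remark}

Let $\mathcal I(\mu,T,d)$ be the following instance. Draw $(z_t,y_t)\sim\mu$
independently for $t=1,\dots,T$. Given these, draw independent rows
$g_t\sim N(0,y_tI_d/d)$.

\begin{theorem}[Optimality of Gaussian probes]\label{thm:frontier}
Suppose that $1\le Y\le M$ under $\mu$. Let $k\ge0$ and $\beta\in(0,1)$.
\begin{enumerate}
\item \textbf{Finite responses.} If $d>k$, every $(k,b)$-rule with retention at
least $\beta$ on $\mathcal I(\mu,T,d)$ satisfies
\[
 \SM(m)\ \ge\ \Phi_k(\mu,\beta)
 -M\left(\sqrt{\frac2d}+\frac{Cd}{\sqrt T}+\frac{Mdb}{2T}\right),
\]
where $C$ is an absolute constant.
\item \textbf{Long responses.} Fix $\mu,k,\beta$ and let $b=o(T)$. There is
$d(T)\to\infty$ such that the token law of $\mathcal I(\mu,T,d(T))$ converges
weakly to $\mu$, and on these instances
\[
 \lim_{T\to\infty}\ \inf\big\{\SM(m):\ \text{$(k,b)$-rules with }
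 \Ret(m)\ge\beta\big\}=\Phi_k(\mu,\beta).
\]
Algorithm~\ref{alg:probe} attains this limit.
\end{enumerate}
\end{theorem}

By scaling, $[1,M]$ can be replaced by any compact subinterval of $(0,\infty)$.
Appending zero columns moves the instance to any larger dimension.

The proof computes the posterior of the scales $y_t$ after arbitrary adaptive
passes. Backward passes can lower the posterior mean of $y_t$ only in proportion to
the leverage score of token $t$ in the span of the backward queries. These scores
sum to at most $b$. What remains is the projection of each row on a common
$k$-dimensional subspace, and for long responses all such subspaces are about
equally informative.

We next compare with masks that know all gradients. Fix a budget $b(T)=o(T)$, a
discard rate $p\in(0,1)$, and $\zeta>0$ with $(1+\zeta)p<1$. Let $R_k(p,\zeta)$ be
the infimum of the numbers $R$ with the following property. For every instance, of
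any size, and every mask $m^\circ$ with discard rate $p$, some $(k,b(T))$-rule has
\[
 1-\Ret(m)\le(1+\zeta)p\qquad\text{and}\qquad\SM(m)\le R\,\SM(m^\circ).
\]
Write $F_k$ for the distribution function of $\chi_k^2$. For $k\ge2$, with $0^0=1$,
put
\[
 \nu=\frac2k,\qquad \kappa_k=\max_{x>0}x\big(1-F_k(x)\big),\qquad
 \omega_k=\frac1{2\,\Gamma(1+k/2)^{\nu}},\qquad
 c_k=\nu^\nu(1-\nu)^{1-\nu}\kappa_k\omega_k .
\]

\begin{theorem}[Distance to the ideal mask]\label{thm:ratio}
In this setting the following hold.
\begin{enumerate}
\item \textbf{At most one forward pass.} $R_0(p,\zeta)=R_1(p,\zeta)=\infty$.
\item \textbf{At least two forward passes.} For $k\ge2$ we have $c_k\le e$ and
\[
 R_k(p,\zeta)\le1+c_k\zeta^{-2/k},\qquad
 \lim_{\zeta\to0}\zeta^{2/k}R_k(p,\zeta)=c_k .
\]
Algorithm~\ref{alg:probe} achieves the upper bound with a test $\1\{S_t\le\tau\}$.
\item \textbf{Exactly two forward passes.} If $(1+e\zeta)p<1$, then
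\[
 \frac1{e\zeta}\le R_2(p,\zeta)\le1+\frac1{e\zeta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound does not require knowing $\psi$. The threshold $\tau$ is set by its
discard rate, just as $\alpha$ is in the comparison of \citet{huang2026}. Taking
$m^\circ$ to be the PPO or ACPO mask gives a comparison with these methods that
does not need \eqref{eq:assumption}. The limit in part~2 shows that some extra
discarding is necessary: at equal retention, no fixed $k$ gives a bounded ratio.
\end{remark}

Both theorems are proved in Appendix~\ref{app:main}.

\section{Connection to Per-Token Gradient Clipping}

\citet{huang2026} motivate ACPO through a mirror descent method that rescales large
vectors, while ACPO itself discards large terms. When applied to token gradients,
these two operations have different costs. To show this, we now ask for the clipped
gradient itself and allow any output vector.

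Let $w:[0,\infty)\to[0,1]$ be nonincreasing, and define
\[
 \bar g_w=\frac1T\sum_tw\big(\norm{g_t}^2\big)g_t,\qquad
 \Delta_w(h)=\sup_{y>0}\sqrt y\,\big[w(y)-w(e^hy)\big].
\]
Let $\mathcal E_K(w)$ be the infimum of
$\sup_G(\E\norm{\widehat g-\bar g_w}^2)^{1/2}$ over randomized adaptive estimators
$\widehat g$ that make at most $K$ passes in total. The supremum is over
$G\in\R^{T\times d}$. Algorithm~\ref{alg:audit} clips with estimated norms, and
then corrects the result on a few tokens whose gradients it computes exactly.

\begin{algorithm}[ht]
\caption{Unbiased per-token clipping with $2k+1$ passes}\label{alg:audit}
\begin{algorithmic}[1]
\State Compute $S_t$ as in Algorithm~\ref{alg:probe}, and set
$\widehat w_t=w(S_t/k)$.
\State Draw independent uniform indices $t_1,\dots,t_k$. Compute each $g_{t_j}$ by a
backward pass.
\State \textbf{Return}
$\displaystyle\widehat g=\frac1TG^\top\widehat w+\frac1k\sum_{j=1}^k
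\big[w(\norm{g_{t_j}}^2)-\widehat w_{t_j}\big]g_{t_j}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Estimating the clipped gradient]\label{thm:estimate}
There are absolute constants $c,C>0$ such that the following holds. If $w$ is as
above, $\Delta_w(1)<\infty$ and $17\le K\le c\min\{T,d\}$, then
\[
 c\,\frac{\Delta_w(K^{-1/2})}{\sqrt K}\le\mathcal E_K(w)\le
 C\,\frac{\Delta_w(K^{-1/2})}{\sqrt K}.
\]
Algorithm~\ref{alg:audit} is unbiased and achieves the upper bound for all $T$ and
$d$. In the stated range of $K$ we obtain in particular:
\begin{enumerate}
\item \textbf{Rescaling.} For $w(y)=\min\{1,\alpha/\sqrt y\}$, we have
$\mathcal E_K(w)=\Theta(\alpha/K)$.
\item \textbf{Masking.} For $w(y)=\1\{y\le\alpha^2\}$, we have
$\mathcal E_K(w)=\Theta(\alpha/\sqrt K)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:estimate}. For rescaling, the term
$G^\top\widehat w/T$ alone is the estimator of \citet{bu2021} before privacy noise
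is added. If all rows equal one vector whose norm tends to infinity, its error
tends to $\alpha|\xi^{-1/2}-1|$ with $\xi\sim\chi_k^2/k$, which has order
$\alpha/\sqrt k$. The correction thus reduces the number of passes needed for error
$\varepsilon\alpha$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. We
make no privacy claim for Algorithm~\ref{alg:audit}.

\section{Related Work}

\paragraph{Clipping Mechanisms.}
PPO, GRPO and DAPO select tokens by the ratio and the sign of the advantage
\citep{schulman2017,shao2024,yu2025}. Our question and our performance criterion
come from \citet{huang2026}. \citet{nobile2026} prove convergence guarantees for
per-sample gradient clipping under heavy-tailed noise. The closest algorithm to
ours is that of \citet{bu2021}, to whom the probe statistic is due.
\citet{goodfellow2015} and \citet{ullah2026} obtain per-example norms, exactly or
by trace estimation, from quantities inside each layer. Such methods lie outside
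our model.

\paragraph{Matrix--Vector Query Complexity.}
\citet{sun2019} study this query model in general. \citet{meyer2021} obtain a
quadratic saving for trace estimation, and \citet{sobczyk2022} extend their
deflation method to row norms. Algorithm~\ref{alg:audit} instead uses the classical
difference estimator of survey sampling \citep{sarndal1992}. The Gaussian
conditioning in Lemma~\ref{lem:gauss} is standard
\citep{simchowitz2018,braverman2020}. It underlies lower bounds for trace and
diagonal estimation \citep{jiang2021,amsel2024}, and our square Gaussian instance
for Theorem~\ref{thm:estimate} follows that line of work. The instance for
Theorem~\ref{thm:frontier} has unknown row scales, so it is not invariant under
rotations of the token space. Lemma~\ref{lem:posterior} handles this without losing
a constant factor. We know of no earlier query lower bound for either of our two
clipping tasks.

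\section{Conclusion}

In the worst case, neither the scalar coefficient used by ACPO nor one additional
forward pass keeps the per-token second moment near that of the ideal mask. Two
Gaussian probes do, at a constant-factor higher discard rate, and adaptivity cannot
improve their worst-case trade-off on long responses. For estimating the clipped
gradient in high dimension, masking needs quadratically more passes than rescaling.
These results concern one update and black-box access to the network. We have not
tested their effect on training.

\begin{thebibliography}{99}\small
\bibitem[Amsel et~al.(2024)]{amsel2024}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco and C.~Musco.
Fixed-sparsity matrix approximation from matrix-vector products.
arXiv:2402.09379, 2024.
\bibitem[Braverman et~al.(2020)]{braverman2020}
M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth.
The gradient complexity of linear regression. \emph{COLT}, 2020.
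\bibitem[Bu et~al.(2021)]{bu2021}
Z.~Bu, S.~Gopi, J.~Kulkarni, Y.~T. Lee, J.~H. Shen and U.~Tantipongpipat.
Fast and memory efficient differentially private-SGD via JL projections.
arXiv:2102.03013, 2021.
\bibitem[Goodfellow(2015)]{goodfellow2015}
I.~Goodfellow. Efficient per-example gradient computations. arXiv:1510.01799, 2015.
\bibitem[Huang et~al.(2026)]{huang2026}
R.~Huang, J.~Liu and C.~Chen. Towards better training signal: Advantage clipped
policy optimization. arXiv:2609.36816, 2026.
\bibitem[Jiang et~al.(2021)]{jiang2021}
S.~Jiang, H.~Pham, D.~P. Woodruff and Q.~Zhang.
Optimal sketching for trace estimation. \emph{NeurIPS}, 2021.
\bibitem[Meyer et~al.(2021)]{meyer2021}
R.~A. Meyer, C.~Musco, C.~Musco and D.~P. Woodruff.
Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem[Nobile and Grohs(2026)]{nobile2026}
D.~Nobile and P.~Grohs. Robust and fast training via per-sample clipping.
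arXiv:2605.02701, 2026.
\bibitem[S\"arndal et~al.(1992)]{sarndal1992}
C.-E. S\"arndal, B.~Swensson and J.~Wretman.
\emph{Model Assisted Survey Sampling}. Springer, 1992.
\bibitem[Schulman et~al.(2017)]{schulman2017}
J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford and O.~Klimov.
Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem[Shao et~al.(2024)]{shao2024}
Z.~Shao et~al. DeepSeekMath: Pushing the limits of mathematical reasoning in open
language models. arXiv:2402.03300, 2024.
\bibitem[Simchowitz et~al.(2018)]{simchowitz2018}
M.~Simchowitz, A.~El~Alaoui and B.~Recht. Tight query complexity lower bounds for
PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[Sobczyk and Luisier(2022)]{sobczyk2022}
A.~Sobczyk and M.~Luisier. Approximate Euclidean lengths and distances beyond
Johnson--Lindenstrauss. \emph{NeurIPS}, 2022.
\bibitem[Sun et~al.(2019)]{sun2019}
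X.~Sun, D.~P. Woodruff, G.~Yang and J.~Zhang.
Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.
\bibitem[Ullah et~al.(2026)]{ullah2026}
E.~Ullah, S.~A. Aketi, D.~Gupta, H.~Zhang and M.~Razaviyayn.
Efficient DP-SGD for LLMs with randomized clipping. arXiv:2605.24879, 2026.
\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yu et~al.(2025)]{yu2025}
Q.~Yu et~al. DAPO: An open-source LLM reinforcement learning system at scale.
arXiv:2503.14476, 2025.
\end{thebibliography}

\begin{center}{\LARGE\bfseries Appendix}\end{center}
\appendix

Appendix~\ref{app:probe} solves the scalar problem. Appendix~\ref{app:main} proves
the two theorems on masks, and Appendix~\ref{app:estimate} proves the theorem on the
clipped gradient.

\section{Proof of Proposition~\ref{prop:probe}}\label{app:probe}

\begin{lemma}[Threshold tests]\label{lem:np}
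Let $\lambda\ge0$. Suppose that $\phi=1$ where $\psi<\lambda$, that $\phi=0$ where
$\psi>\lambda$, and that $\E\,\phi(Z,S)=\beta$. Then
\[
 \Phi_k(\mu,\beta)=\E[Y\phi(Z,S)]=\lambda\beta-\E\big(\lambda-\psi(Z,S)\big)_+ .
\]
\end{lemma}

\begin{proof}
Every test $\phi'$ with $\E\phi'\ge\beta$ satisfies
\[
 \E[Y\phi']=\E[\psi\phi']\ge\lambda\beta+\E[(\psi-\lambda)\phi']
 \ge\lambda\beta-\E(\lambda-\psi)_+ .
\]
Both inequalities are equalities for $\phi'=\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Given the labels and $G$, the statistic $S_t$ has law $\norm{g_t}^2\chi_k^2$. For
uniform $t$, the triple $(z_t,\norm{g_t}^2,S_t)$ therefore has the law of $(Z,Y,S)$.
Apply Lemma~\ref{lem:np} with $\lambda$ a $\beta$-quantile of $\psi(Z,S)$, choosing
$\phi$ on $\{\psi=\lambda\}$ so that $\E\phi=\beta$. The last claim holds because
tests that ignore $S$ are allowed in the definition of $\Phi_k$.
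\end{proof}

\section{Proof of Theorems~\ref{thm:frontier} and~\ref{thm:ratio}}\label{app:main}

\subsection{Notation}

The \emph{transcript} of a rule is its list of queries and answers. Let the columns
of $V$ and $U$ be orthonormal bases of the spans of its forward and backward queries,
obtained by Gram--Schmidt. The unobserved subspace is
\[
 \mathcal N=\{E\in\R^{T\times d}:\ EV=0,\ U^\top E=0\}.
\]
Let $u_t^\top$ be row $t$ of $U$, and let $\ell_t=\norm{u_t}^2$ be its leverage
score. Then $\sum_t\ell_t\le b$.

Let $\mu_z$ be the conditional law of $Y$ given $Z=z$. When $1\le Y\le M$, we use the
version of $\psi(z,x)$ given by the mean of the probability measure
\begin{equation}\label{eq:rho}
 \rho_{z,x}(dy)\ \propto\ y^{-k/2}e^{-x/(2y)}\mu_z(dy),\qquad x\ge0 .
\end{equation}
It lies in $[1,M]$. It is continuous and nondecreasing in $x$, since its derivative
is the covariance under $\rho_{z,x}$ of the increasing functions $y$ and $-1/(2y)$.

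On $\mathcal I(\mu,T,d)$ we work with $H=\sqrt d\,G$, whose rows are
$h_t\sim N(0,y_tI_d)$. Passes on $H$ and on $G$ are equivalent. By granting the rule
extra forward passes at the end, we may assume that $V$ has exactly $k$ columns. We
write $\Lambda_t=\norm{V^\top h_t}^2$, which is determined by the transcript.

\subsection{Useful lemmas}

\begin{lemma}[Gaussian conditioning]\label{lem:gauss}
Let a deterministic adaptive rule query a matrix $H$ with independent $N(0,1)$
entries. The transcript determines the projection $H_0$ of $H$ onto
$\mathcal N^\perp$. Given the transcript, $H-H_0$ is standard Gaussian on
$\mathcal N$.
\end{lemma}

\begin{proof}
We use induction on the number of passes. Initially $\mathcal N$ is the whole space.
The next query is a linear map fixed by the current transcript, and the new
unobserved subspace $\mathcal N'$ is its kernel in $\mathcal N$. Given the current
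transcript, the answer and the projection of $H$ onto
$\mathcal N\cap(\mathcal N')^\perp$ determine each other. By the induction hypothesis,
this projection is conditionally independent of the projection onto $\mathcal N'$,
which is standard Gaussian.
\end{proof}

\begin{lemma}[Effect of backward passes]\label{lem:posterior}
Run a $(k,b)$-rule on $\mathcal I(\mu,T,d)$, where $1\le Y\le M$ and $d>k$. Let
$\mathcal H$ consist of the labels, the random seed and the transcript. Then
\[
 \E[y_t\mid\mathcal H]\ \ge\ \psi(z_t,\Lambda_t)-\tfrac12dM^2\ell_t
 \qquad\text{for every }t.
\]
\end{lemma}

\begin{proof}
Condition on the labels and the seed. The rule is now deterministic, and
$y=(y_1,\dots,y_T)$ has prior $\bigotimes_t\mu_{z_t}$.

\emph{The likelihood.} Let $f_y$ be the density of $H$ given $y$, and let $\gamma$ be
the standard Gaussian density on $\R^{T\times d}$. The law of the transcript under
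$f_y$ has density $\E_\gamma[f_y(H)/\gamma(H)\mid\text{transcript}]$ with respect to
its law under $\gamma$. As a function of $E\in\mathcal N$, the value $\gamma(H_0+E)$
is proportional to the standard Gaussian density on $\mathcal N$. By
Lemma~\ref{lem:gauss}, the likelihood of $y$ is therefore
\[
 \int_{\mathcal N}f_y(H_0+E)\,dE,
\]
up to a factor that does not depend on $y$.

Extend the columns $v_1,\dots,v_k$ of $V$ to an orthonormal basis $v_1,\dots,v_d$. Put
$\Sigma=\operatorname{diag}(y)$, and let $\varphi_\Sigma$ be the density of
$N(0,\Sigma)$. Every matrix $H'$ satisfies $f_y(H')=\prod_j\varphi_\Sigma(H'v_j)$. As
$H'$ ranges over $H_0+\mathcal N$, the vectors $H'v_j$ with $j\le k$ stay equal to
$Hv_j$. Those with $j>k$ range separately over the affine spaces
$\{x:U^\top x=q_j\}$, where $q_j=U^\top Hv_j$ is known from the transcript. Since $U$
has orthonormal columns, the integral of $\varphi_\Sigma$ over this affine space is
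$\varphi_B(q_j)$, where $B=U^\top\Sigma U$. So the likelihood is proportional to
\begin{equation}\label{eq:likelihood}
 \Big(\prod_{i=1}^Ty_i^{-k/2}e^{-\Lambda_i/(2y_i)}\Big)\cdot
 (\det B)^{-(d-k)/2}\cdot
 \exp\Big(-\frac12\sum_{j>k}q_j^\top B^{-1}q_j\Big).
\end{equation}
If $U$ has no columns, the last two factors are $1$.

\emph{Varying one scale.} Fix $y_i$ for all $i\ne t$. Then
$B=B_1+(y_t-1)u_tu_t^\top$, where $B_1$ does not depend on $y_t$, and $B_1\succeq I$
because all scales are at least $1$. Since $B$ increases with $y_t$ in the positive
semidefinite order, the last factor of \eqref{eq:likelihood} is a positive
nondecreasing function $J(y_t)$. Moreover,
\[
 \frac{\det B}{\det B_1}=1+(y_t-1)u_t^\top B_1^{-1}u_t\in[1,\,1+M\ell_t].
\]
Hence the middle factor is a constant multiple of a function $D(y_t)$ with values in
$[e^{-dM\ell_t/2},1]$. With $\rho=\rho_{z_t,\Lambda_t}$ from \eqref{eq:rho}, Bayes'
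formula gives
\[
 \E\big[y_t\mid\mathcal H,(y_i)_{i\ne t}\big]
 =\frac{\int yDJ\,d\rho}{\int DJ\,d\rho}
 \ge e^{-dM\ell_t/2}\,\frac{\int yJ\,d\rho}{\int J\,d\rho}
 \ge e^{-dM\ell_t/2}\,\psi(z_t,\Lambda_t).
\]
The last step holds because two nondecreasing functions of $y$ have nonnegative
covariance. Now use $e^{-x}\ge1-x$ and $\psi\le M$, and average over
$(y_i)_{i\ne t}$.
\end{proof}

\begin{lemma}[Effect of choosing the subspace]\label{lem:uniform}
In the setting of Lemma~\ref{lem:posterior}, for $0\le\lambda\le M$,
\[
 \E\,\frac1T\sum_t\big(\lambda-\psi(z_t,\Lambda_t)\big)_+
 \le\E\big(\lambda-\psi(Z,S)\big)_++\frac{CMd}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
We use the following fact \citep[Theorem~8.3.23]{vershynin2018}. For $T$ i.i.d.\
samples and a class of sets of VC dimension at most $D_0\ge1$, the expected supremum
of the absolute difference between empirical frequency and probability is at most
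$C'\sqrt{D_0/T}$, with $C'$ absolute.

Fix a level $\sigma\in[0,\lambda]$. Since $\psi(z,\cdot)$ is continuous and
nondecreasing, there is $x_\sigma(z)\in[0,\infty]$ such that $\psi(z,x)<\sigma$ exactly
when $x<x_\sigma(z)$. For $W\in\R^{d\times k}$ with orthonormal columns, consider
\[
 A_W=\big\{(z,h):\psi(z,\norm{W^\top h}^2)<\sigma\big\}
 =\big\{(z,h):\ip{WW^\top}{hh^\top}<x_\sigma(z)\big\}.
\]
Points with $x_\sigma(z)=\infty$ lie in every $A_W$, so they belong to no shattered
set. On the other points, $A_W$ is a homogeneous halfspace in the $d^2+1$ features
$(hh^\top,x_\sigma(z))$. The class thus has VC dimension at most $d^2+1$.

For each fixed $W$, the pair $(z_t,\norm{W^\top h_t}^2)$ has the law of $(Z,S)$.
Bounding the adaptive choice $V$ by the supremum over $W$, we obtain
\[
 \E\,\frac1T\sum_t\1\{\psi(z_t,\Lambda_t)<\sigma\}
 \le\Pr\big(\psi(Z,S)<\sigma\big)+\frac{Cd}{\sqrt T}.
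\]
Integrating over $\sigma\in[0,\lambda]$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

On $\mathcal I(\mu,T,d)$ we have $\norm{g_t}^2=y_t\xi_t$, where
$\xi_t\sim\chi_d^2/d$ is independent of $(z_t,y_t)$. Since
$\E|\xi_t-1|\le\sqrt{2/d}$, every mask satisfies
\begin{equation}\label{eq:swap}
 \Big|\SM(m)-\frac1T\sum_t\E[m_ty_t]\Big|\le M\sqrt{2/d}.
\end{equation}

\noindent\textbf{Part 1.} Let $\lambda\in[1,M]$ be a $\beta$-quantile of $\psi(Z,S)$,
and write $\psi_t=\psi(z_t,\Lambda_t)$. The mask is a function of $\mathcal H$, and
$m_t\psi_t\ge\lambda m_t-(\lambda-\psi_t)_+$. Lemma~\ref{lem:posterior} and
$\sum_t\ell_t\le b$ give
\[
 \frac1T\sum_t\E[m_ty_t]
 \ge\frac1T\sum_t\E[m_t\psi_t]-\frac{dM^2b}{2T}
 \ge\lambda\beta-\frac1T\sum_t\E(\lambda-\psi_t)_+-\frac{dM^2b}{2T}.
\]
By Lemmas~\ref{lem:uniform} and~\ref{lem:np}, the right side is at least
$\Phi_k(\mu,\beta)-CMd/\sqrt T-dM^2b/(2T)$. Combining this with \eqref{eq:swap} proves
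part~1.

\medskip\noindent\textbf{Part 2.} Take
$d=\lceil\min\{T^{1/3},\sqrt{T/(b+1)}\}\rceil$. Then $d\to\infty$, so $\xi_t\to1$ in
probability and the token law converges weakly to $\mu$. All three error terms in
part~1 tend to zero, which gives the lower bound on the limit.

For the upper bound, let $\delta$ be the total variation distance between the laws of
$X$ and $\xi X$, where $\xi\sim\chi_d^2/d$ is independent of $X$. If $k=0$, then
$\delta=0$. If $k\ge1$, then $\delta\to0$, because $\log X$ has a density and
translation is continuous in $L^1$. Under Algorithm~\ref{alg:probe}, the triple
$(z_t,y_t,S_t)$ has the law of $(Z,Y,Y\xi X)$, which is within $\delta$ of the law of
$(Z,Y,S)$. The optimal test $\phi$ for $\mu$ therefore gives retention at least
$\beta-\delta$, and $\E[m_ty_t]\le\Phi_k(\mu,\beta)+M\delta$. Replace $\phi$ by
$\phi+\varepsilon(1-\phi)$, with the least $\varepsilon\ge0$ that gives retention at
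least $\beta$. This adds at most $M\delta$ to $\E[m_ty_t]$. By \eqref{eq:swap}, the
second moment is at most $\Phi_k(\mu,\beta)+2M\delta+M\sqrt{2/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

Write $F=F_k$. For $k\ge2$, bounding the exponential in the $\chi_k^2$ density by $1$
gives
\begin{equation}\label{eq:smallball}
 F(x)^\nu\le\omega_kx\quad\text{for all }x>0,
 \qquad\text{and}\qquad \lim_{x\to0}F(x)^\nu/x=\omega_k .
\end{equation}
Markov's inequality gives $\kappa_k\le k$, and $\Gamma(1+k/2)\ge(k/(2e))^{k/2}$ gives
$\omega_k\le e/k$. Hence $c_k\le e$. For $k=2$ we have $F(x)=1-e^{-x/2}$, so
$\kappa_2=2/e$, $\omega_2=1/2$ and $c_2=1/e$.

\medskip\noindent\textbf{Upper bound.} Let $k\ge2$, and draw the probes independently
of $(G,m^\circ)$. For a uniform index $t$, put $Y=\norm{g_t}^2$ and $I=m_t^\circ$. If
$\Pr(Y>0)\le(1+\zeta)p$, then $\tau=0$ is feasible and gives second moment zero.
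Otherwise, by continuity, some $\tau>0$ gives discard rate exactly $(1+\zeta)p$.

Given $(Y,I)$, the token is kept with probability $P=F(\tau/Y)$, where $P=1$ if $Y=0$.
Let $u=\E[(1-I)P]$ be the probability that we keep a token that $m^\circ$ discards.
The opposite disagreement has probability
\[
 \E[I(1-P)]=(1+\zeta)p-(p-u)=\zeta p+u .
\]
By the definition of $\kappa_k$ we have $1-P\le\kappa_kY/\tau$. Therefore
\begin{equation}\label{eq:tau}
 \tau\le\frac{\kappa_k\SM(m^\circ)}{\zeta p+u}.
\end{equation}
By \eqref{eq:smallball}, $YP\le\omega_k\tau P^{1-\nu}$. Since $\nu\le1$, H\"older's
inequality gives $\E[(1-I)P^{1-\nu}]\le p^\nu u^{1-\nu}$. Together with
\eqref{eq:tau}, this yields
\[
 \SM(m)=\E[IYP]+\E[(1-I)YP]
 \le\SM(m^\circ)\left(1+\kappa_k\omega_k\frac{p^\nu u^{1-\nu}}{\zeta p+u}\right).
\]
The weighted AM--GM inequality gives
$(\zeta p)^\nu u^{1-\nu}\le\nu^\nu(1-\nu)^{1-\nu}(\zeta p+u)$. Hence
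$\SM(m)\le(1+c_k\zeta^{-\nu})\SM(m^\circ)$.

\medskip\noindent\textbf{Lower bound.} Let $k\ge1$. Choose $x,x_1>0$ such that
\begin{equation}\label{eq:eta}
 \eta:=\frac{p\,(\zeta+F(x))}{1-F(x_1)}<1-p .
\end{equation}
For $\iota>0$, let $\mu$ have label $(1,\pm1)$ with a uniform sign, independent of
\[
 Y=\begin{cases}
 1/x&\text{with probability }p\quad\text{(heavy tokens)},\\
 1/x_1&\text{with probability }\eta,\\
 \iota&\text{with probability }1-p-\eta .
 \end{cases}
\]
On $\mathcal I(\mu,T,d)$, the mask $m^\circ$ that discards exactly the heavy tokens has
discard rate $p$, and $\SM(m^\circ)\le\iota+\eta/x_1$.

Here $\psi$ does not depend on the label and is nondecreasing. So Lemma~\ref{lem:np}
applies to the test $\1\{S\le1\}$, with $\lambda$ the value of $\psi$ at $1$, and this
test is optimal at its own retention. Its discard rate is at least
\[
 p\,(1-F(x))+\eta\,(1-F(x_1))=(1+\zeta)p,
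\]
and the heavy tokens contribute $pF(x)/x$ to its second moment. Since $\Phi_k$ is
nondecreasing in $\beta$, we get $\Phi_k(\mu,1-(1+\zeta)p)\ge pF(x)/x$. Apply
Theorem~\ref{thm:frontier} after rescaling $Y$. Letting $T\to\infty$ and then
$\iota\to0$ gives
\begin{equation}\label{eq:lower}
 R_k(p,\zeta)\ \ge\ \frac{pF(x)/x}{\eta/x_1}
 =x_1\big(1-F(x_1)\big)\,\frac{F(x)}{x\,(\zeta+F(x))}.
\end{equation}
It remains to choose $x$ and $x_1$.

\emph{Case $k=1$.} Since $\zeta p<1-p$, we can fix $x_1$ so small that \eqref{eq:eta}
holds for all small $x$. As $x\to0$ we have $F(x)\to0$ and $F(x)/x\to\infty$. Thus
$R_1=\infty$, and $R_0\ge R_1$.

\emph{Case $k=2$.} Take $x_1=2$. If $(1+e\zeta)p<1$, then \eqref{eq:eta} holds for all
small $x$. Letting $x\to0$ in \eqref{eq:lower} gives $R_2\ge1/(e\zeta)$.

\emph{Case $k\ge3$.} Let $x_1$ attain $\kappa_k$, and define $x$ by
$F(x)=\zeta(1-\nu)/\nu$. For small $\zeta$ this is possible and \eqref{eq:eta} holds.
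As $\zeta\to0$ we have $x\to0$. By \eqref{eq:smallball}, the right side of
\eqref{eq:lower} is
\[
 (1+o(1))\,\kappa_k\omega_k\,\frac{F(x)^{1-\nu}}{\zeta/\nu}
 =(1+o(1))\,c_k\zeta^{-\nu}.
\]
Together with the upper bound, these cases prove all three parts. \qed

\section{Proof of Theorem~\ref{thm:estimate}}\label{app:estimate}

\subsection{A useful lemma}

\begin{lemma}[Change of weight]\label{lem:modulus}
For $h,h'>0$ we have $\Delta_w(h')\le\lceil h'/h\rceil\Delta_w(h)$. For $y,\xi>0$,
\[
 \sqrt y\,|w(\xi y)-w(y)|\le
 \max\{1,\xi^{-1/2}\}\Big(1+\frac{|\log\xi|}h\Big)\Delta_w(h).
\]
\end{lemma}

\begin{proof}
For $j\ge0$ we have
$\sqrt y\,[w(e^{jh}y)-w(e^{(j+1)h}y)]\le e^{-jh/2}\Delta_w(h)\le\Delta_w(h)$. Summing
over $j<\lceil h'/h\rceil$ and using the monotonicity of $w$ proves the first claim.
The second follows for $\xi>1$ by taking $h'=\log\xi$. For $\xi<1$, apply that case to
the point $\xi y$ and the factor $1/\xi$.
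\end{proof}

\subsection{Upper bound}

Run Algorithm~\ref{alg:audit} with $k=\lfloor(K-1)/2\rfloor\ge8$. Given the probes, the
correction is an average of $k$ i.i.d.\ vectors with mean
$\bar g_w-G^\top\widehat w/T$. So $\widehat g$ is conditionally unbiased, and
\[
 \E\norm{\widehat g-\bar g_w}^2\le\frac1k\cdot\frac1T\sum_t
 \norm{g_t}^2\,\E\big[w(\norm{g_t}^2)-w(\xi\norm{g_t}^2)\big]^2,
 \qquad\xi\sim\chi_k^2/k .
\]
Apply Lemma~\ref{lem:modulus} with $h=k^{-1/2}$, and use
$(\log\xi)^2\le(\xi-1)^2/\xi$. Each summand is then at most $\Delta_w(k^{-1/2})^2$
times
\[
 2\,\E\Big[\Big(1+\frac1\xi\Big)\Big(1+k\frac{(\xi-1)^2}\xi\Big)\Big]
 =2+\frac{6k}{k-2}+\frac{4k(k+4)}{(k-2)(k-4)}\le26 .
\]
Here we used $\E\xi=1$, $\E\xi^{-1}=k/(k-2)$, $\E\xi^{-2}=k^2/((k-2)(k-4))$ and
$k\ge8$. Finally, $k\ge K/4$ gives $\Delta_w(k^{-1/2})\le2\Delta_w(K^{-1/2})$, and the
upper bound follows.

\subsection{Lower bound}

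Let $p_0=\inf_{n\ge1}\Pr(\chi_n^2\ge n+3\sqrt{2n})$. It is positive, since each term is
positive and the terms have a positive limit by the central limit theorem. Put
\[
 L=\lceil8/p_0\rceil,\qquad n=L^2K,\qquad h=n^{-1/2},\qquad\Delta=\Delta_w(h).
\]
For small enough $c$ we have $T\ge n$ and $d\ge n+1$. Choose $y_0>0$ with
$\sqrt{y_0}\,[w(y_0)-w(e^hy_0)]\ge\Delta/2$.

\emph{The instance.} Let $H\in\R^{n\times n}$ have independent $N(0,1)$ entries and
rows $h_i$. Form $G$ by repeating each of the $n$ vectors
$\sqrt{y_0/2}\,(1,h_i/\sqrt n)$ exactly $\lfloor T/n\rfloor$ times, and padding with
zero rows and columns. A pass on $G$ can be simulated by one pass on $H$. It suffices
to bound the mean squared error of a deterministic estimator on this random matrix.

Define
\[
 q_i=\frac{\norm{h_i}^2-n}{\sqrt{2n}},\qquad
 \xi_i=1+\frac{q_i}{\sqrt{2n}}\ge\frac12,\qquad
 f_i=\sqrt{y_0}\,\big[w(y_0)-w(\xi_iy_0)\big].
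\]
The $i$th vector has squared norm $\xi_iy_0$, and $q_i$ has mean $0$ and variance $1$.
Let
\[
 D=\frac1{\sqrt n}\sum_i(f_i-\E f_i),\qquad
 Q=\frac1{\sqrt n}\sum_iq_i=\frac{\norm H_F^2-n^2}{\sqrt2\,n}.
\]
The first coordinate of $\bar g_w$ equals a constant minus $\varrho D/\sqrt{2n}$, where
$\varrho=n\lfloor T/n\rfloor/T\ge1/2$. So we must show that $D$ is hard to estimate.

\emph{$D$ is correlated with $Q$.} Since $w$ is nonincreasing, $f_iq_i\ge0$. If
$q_i\ge3$, then $\xi_i\ge1+2h\ge e^h$, and so $f_i\ge\Delta/2$. Hence
\[
 \E[DQ]=\E[f_1q_1]\ge p_0\Delta .
\]
Also $|\log\xi_i|\le2|\xi_i-1|$, because $\xi_i\ge1/2$. Lemma~\ref{lem:modulus} then
gives $|f_i|\le\sqrt2\,(1+\sqrt2\,|q_i|)\Delta$, so $\norm D_{L^2}\le4\Delta$.

\emph{The transcript says little about $Q$.} After at most $K$ passes on $H$, we have
$\dim\mathcal N\ge n^2-nK$. By Lemma~\ref{lem:gauss}, the conditional variance of
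$\norm H_F^2$ given the transcript is $2\dim\mathcal N$. Let $Q'$ be the conditional
mean of $Q$. Since $\E Q=0$ and $\Var Q=1$, we get
\[
 \norm{Q'}_{L^2}^2\le K/n=L^{-2},\qquad\norm{Q-Q'}_{L^2}\le1 .
\]

Every square-integrable function $\widehat D$ of the transcript is orthogonal to
$Q-Q'$. Two applications of the Cauchy--Schwarz inequality now give
\[
 \norm{D-\widehat D}_{L^2}\ge\E\big[(D-\widehat D)(Q-Q')\big]
 =\E[DQ]-\E[DQ']\ge\Big(p_0-\frac4L\Big)\Delta\ge\frac{p_0\Delta}2 .
\]
By Lemma~\ref{lem:modulus}, $\Delta\ge\Delta_w(K^{-1/2})/L$. Therefore
\[
 \mathcal E_K(w)\ge\frac{p_0\Delta}{4\sqrt{2n}}
 \ge\frac{p_0}{4\sqrt2\,L^2}\cdot\frac{\Delta_w(K^{-1/2})}{\sqrt K}.
\]

It remains to treat the two special cases. For rescaling,
\[
 \sqrt y\,[w(y)-w(e^hy)]=\min\{\sqrt y,\alpha\}-\min\{\sqrt y,\alpha e^{-h/2}\},
\]
so $\Delta_w(h)=\alpha(1-e^{-h/2})$, which is $\Theta(\alpha h)$ for $h\le1$. For
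masking, $\Delta_w(h)=\alpha$ for every $h>0$. \qed

\end{document}
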